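# Rare directed walks condense entropy production in stable sparse networks with broadly distributed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Ornstein–Uhlenbeck dynamics on many random networks, the entropy production rate (EPR) per node follows the square-root law $1-\sqrt{1-g^2}$, which ends at coupling strength $g=1$. We prove that this endpoint can be a condensation transition at which the dynamics remains stable. We treat directed Erdős–Rényi networks and deep sparse feedforward networks with $N$ nodes, mean degree $c$, and iid weights $\xi$ having a density and finite variance. We assume $c\,\mathbb E|\xi|^s<1$ for some $0<s<2$, with $s\le1$ unless $\xi$ is symmetric. Broad weight distributions meet this condition with $g^2=c\,\mathbb E\xi^2>1$. The network is then stable with probability bounded away from zero. Given stability, its EPR has order $N^{2/\kappa}(\log N)^{-3/2}$, where $\kappa\in(s,2)$ solves $c\,\mathbb E|\xi|^\kappa=1$. The rescaled EPR converges to the same one-sided stable law in both ensembles, and a bounded number of nodes releases nearly all the heat. For weights with a moment of order above two, the singularity at $g=1$ is rounded on the scale $1/\log N$ by an explicit universal function.

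---

*Introduction.*—A network with nonreciprocal couplings dissipates heat even in its steady state. For Ornstein–Uhlenbeck (OU) dynamics, the entropy production rate (EPR) is determined by a Lyapunov equation [1], and a basic problem is to locate its source in the wiring of the network [2,3]. Chotibut, Gudowska-Nowak, and Nowak [4] recently expanded the EPR in directed walks. In dense, sparse, and acyclic ensembles, averaging retains only pairs of identical walks. These *matched walks* sum to an EPR per node

$$\phi_*(g)=\frac12\sum_{n\ge1}\alpha_ng^{2n}=1-\sqrt{1-g^2},\qquad \alpha_n=\frac{4^{1-n}}{n}\binom{2n-2}{n-1}\sim\frac{n^{-3/2}}{\sqrt\pi},\tag{1}$$

where $g^2$ is the mean-squared interaction strength per node. The same curve had appeared for the directed chain [1] and the Ginibre ensemble [3].

The resummation theorem of Ref. [4] concerns the ensemble mean at a fixed walk-length cutoff. It leaves open what the singularity at $g=1$ means for an individual network, and what lies beyond it. For dense networks, $g=1$ is May's instability threshold [5]. The cavity method predicts the same threshold for sparse directed networks with centered weights [6], which suggests that no steady state is left to study.

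In this Letter, we show that sparse networks with sufficiently broad weights have a second stationary phase beyond $g=1$, and we determine its dissipation. There are *four main results*. They require a fractional-moment condition on the weights, stated as assumption (A) below.

First, matched-walk selection holds in a single network and at all lengths at once (Theorem 1). Up to a polynomially smaller error, the exact EPR is a positive sum over self-avoiding walks.

Second, for $g>1$ the EPR is superextensive and remains random as $N\to\infty$ (Theorem 2). We find its exponent, logarithmic correction, and limit law. All three are the same for recurrent networks and for deep feedforward networks, whose eigenvalues all vanish.

Third, this dissipation is condensed (Theorem 3). A bounded number of nodes releases nearly all the heat, and cutting a bounded number of edges removes nearly all of it.

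Finally, we resolve the transition (Theorem 4). The square-root law holds up to and including $g=1$. With slightly more than two moments, its singularity is rounded by a scaling function that does not depend on the weight distribution.

The proofs build on several earlier ideas. We control stability through the reverse characteristic polynomial, following Bordenave, Chafaï, and García-Zelada [7] and the sparse versions in Refs. [8,9]. The gap between typical and mean walk weights is familiar from directed polymers on trees [10]. The number $\kappa$ is the Kesten–Goldie exponent [11], in its version for weighted trees [12], and rare stretches of disorder are known to produce stable laws in one dimension [13]. Our contribution is to connect these mechanisms to the exact EPR of a finite network, with all its feedback loops, and to derive the resulting transition.

*Setup and ensembles.*—Let $W\in\mathbb R^{N\times N}$ have zero diagonal, with $W_{ij}$ the weight of the edge $j\to i$. Consider

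$$d\boldsymbol x=-B\boldsymbol x\,dt+\sqrt2\,d\boldsymbol b,\qquad B=\mathbb I-W,$$

where $\boldsymbol b$ is a standard Brownian motion. The network is *stable* if every eigenvalue $\lambda$ of $W$ has $\operatorname{Re}\lambda<1$. The stationary covariance then solves $BS+SB^{\mathsf T}=2\mathbb I$, and the EPR is [1,4]

$$\Phi=\sum_i\Phi_i,\qquad \Phi_i=(BSB^{\mathsf T})_{ii}-1.\tag{2}$$

Here $\Phi_i$ is the mean heat flow from node $i$ into its bath.

A *path* $\gamma$ is a directed walk with $|\gamma|\ge1$ edges and no repeated node. Its weight $w(\gamma)$ is the product of its edge weights. The *matched-path sum* of a network is

$$\Psi=\frac12\sum_\gamma\alpha_{|\gamma|}\,w(\gamma)^2.\tag{3}$$

Fix $c>0$. We study two ensembles, both with independent edges and iid weights $\xi$.

- **(R) Recurrent.** Each edge $j\to i$, $j\ne i$, is present with probability $c/N$.
- **(F) Feedforward.** There are $L$ layers of width $N/L$, with $L/\log N\to\infty$ and $L=N^{o(1)}$. Each edge from a layer to the next is present with probability $cL/N$.

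Put $m(t)=c\,\mathbb E|\xi|^t$, so that $g^2=m(2)$. Our assumption is the following.

> **(A)** The weight $\xi$ has a density and finite variance. For some $s\in(0,2)$ we have $m(s)<1$, and either $\xi$ is symmetric or $s\le1$.

The second alternative allows purely excitatory weights. Under (A), the probability of stability tends to a limit $p_{\rm st}\ge(1-m(s))e^{m(s)}>0$, even when $g>1$ (Appendix C). In (F) it equals one.

The function $m$ is log-convex. If $g>1$, let $\kappa$ be the unique root of $m(\kappa)=1$ in $(s,2)$. If $g\le1$, put $\kappa=2$. When $m(\kappa)=1$, define

$$\mu=m'(\kappa)>0,\qquad n_*=\frac{\log N}{\kappa\mu}.\tag{4}$$

The length $n_*$ will be that of the most strongly amplifying paths.

*Main result 1.*—The first theorem does not require identically distributed entries, so it also applies to block-structured and acyclic networks. Let $M_t$ be the matrix with entries $\mathbb E|W_{ij}|^t$.

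**Theorem 1 (Matched-walk selection in a single network).** *Let the magnitudes $|W_{ij}|$ be independent, with laws that may depend on $N$. Fix $0<s<u\le\min(2,3s)$ and $\varrho<1$. Suppose that for $t\in\{s,u\}$ and all $n\ge1$,*

$$\max_{i,j}(M_t^n)_{ij}\le\frac{A_N\varrho^n}{N},\qquad \operatorname{Tr}M_s^n\le C\varrho^n,\tag{5}$$

*where $A_N=N^{o(1)}$ and $C$ is constant. If $s>1$, suppose also that, given the magnitudes, the signs are independent and fair. Then for every $\varepsilon>0$,*

$$\mathbb P\Big(\max\operatorname{Re}\lambda\le1-\varepsilon,\ \ \big|\sqrt\Phi-\sqrt\Psi\big|>N^{1/u-\delta+\varepsilon}\Big)\to0,\qquad \delta=\frac{(u-s)^2}{us(u+s)}.\tag{6}$$

Under (A), the exponent $u$ can approach $\kappa$, and we will see that $\Psi=N^{2/\kappa+o(1)}$. Thus $\Phi/\Psi\to1$ polynomially fast in stable samples. Loops decide whether a steady state exists, but once it does, neither loops nor signs affect its leading EPR.

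*Main result 2.*—The limit law involves one constant, which describes how a strongly amplifying path branches at its ends. Let $(R_k)_{k\ge0}$ be a random walk started at zero, whose step $X$ has the tilted law

$$\mathbb Ef(X)=c\,\mathbb E\big[|\xi|^\kappa f(\log|\xi|)\big].\tag{7}$$

Its drift is $\mu$. On a Poisson($c$) Galton–Watson tree with iid weights $\xi$, let $\zeta=1+\sum w(\gamma)^2$, summed over paths from the root. With copies $\zeta_k$ of $\zeta$, independent of each other and of $R$, set

$$D=\sum_{k\ge0}e^{-2R_k}\zeta_k,\qquad h=\mathbb E\,D^{\kappa/2-1}.$$

Since $\mathbb E\zeta^{s/2}\le1/(1-m(s))$ and $R_k/k\to\mu$, we have $1\le D<\infty$ almost surely. Hence $0<h\le1$.

**Theorem 2 (Limit law beyond the square-root curve).** *Assume (A) and $g>1$. In both (R) and (F), conditionally on stability,*

$$\frac{\Phi}{a_N}\Rightarrow Y,\qquad a_N=\frac{N^{2/\kappa}}{2\sqrt\pi\,n_*^{3/2}},\tag{8}$$

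*where $Y$ is the positive stable random variable with*

$$\mathbb Ee^{-\theta Y}=\exp\Big[-\frac{\Gamma(1-\kappa/2)\,h^2}{\kappa\mu}\,\theta^{\kappa/2}\Big],\qquad\theta\ge0.\tag{9}$$

The power $3/2$ of the logarithm is the Catalan exponent that produces the square root in Eq. (1). The ensemble mean misses this behavior. For centered weights in (F), the mean EPR is $\frac N2\sum_{n<L}\alpha_n(1-n/L)g^{2n}$, as for the layered networks of Ref. [4]. This exceeds every power of $N$, whereas the typical EPR in Eq. (8) is polynomial and independent of the depth.

As an example, take $c=8$ and let $\log|\xi|$ be Gaussian with standard deviation $2$. Then $m(1)=\sqrt8\,e^{-2}g$, so (A) holds for $g<2.61$ with any distribution of signs. At $g=2$, the recurrent network is stable with limiting probability above $1/2$, and $2/\kappa\approx1.37$.

*Main result 3.*—Since $\kappa<2$, the sum in Eq. (3) is dominated by its few largest terms. This localizes the physical heat flow.

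**Theorem 3 (Condensation).** *Assume (A) and $g>1$, in either ensemble. For every $\varepsilon>0$ there is a $K$, independent of $N$, such that for large $N$ the following hold with probability at least $1-\varepsilon$, conditionally on stability.*

*(i) Some set $I$ of at most $K$ nodes satisfies $\sum_{i\notin I}|\Phi_i|\le\varepsilon\Phi$.*

*(ii) Deleting at most $K$ suitably chosen edges leaves a stable network with EPR at most $\varepsilon\Phi$.*

*Main result 4.*—Near $g=1$, a finite network truncates the Catalan series at length $n_*$. At greater lengths, the mean is carried by paths too rare to occur in the sample.

**Theorem 4 (Critical rounding of the square-root law).** *Assume (A), in either ensemble, and condition on stability.*

*(i) If $g\le1$, then $\Phi/N\to\phi_*(g)$ in probability.*

*(ii) Suppose that $m(2)=1$ and that $\xi$ has a finite moment of some order above two. Multiply all weights by $g_N$, where $g_N^2=1+\tau/n_*$ and $\tau\in\mathbb R$ is fixed. Then, in probability,*

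$$\sqrt{n_*}\,\Big(\frac\Phi N-1\Big)\to F(\tau)=\frac1{\sqrt\pi}\Big(2\tau\int_0^1e^{\tau y^2}dy-e^\tau\Big).\tag{10}$$

As $\tau\to-\infty$, $F(\tau)\sim-\sqrt{-\tau}$, which matches Eq. (1). At the critical point, $1-\Phi/N\sim\sqrt{2\mu/(\pi\log N)}$.

*Discussion and outlook.*—Under (A), the end of the square-root law is a transition from extensive, self-averaging dissipation to dissipation carried by a few long paths. No loss of stability accompanies it. By Theorem 3(ii), two networks that differ in boundedly many edges can then have EPRs in an arbitrarily large ratio.

The phase requires weights that are broad relative to the degree. For a symmetric weight distribution, (A) holds at some $g>1$ exactly when $\mathbb E[V\log V]>\log c$, where $V=\xi^2/\mathbb E\xi^2$. For Gaussian weights this means $c<2.07\ldots$, so the Gaussian ensemble with $c=8$ simulated in Ref. [4] is covered only for $g<1$.

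We have not shown that (A) is necessary for stability, and we do not cover asymmetric weights for which $m(s)<1$ requires $s>1$. It would also be useful to know how a saturating nonlinearity limits the condensate.

## End Matter

Below, $C$ denotes constants independent of $N$, and "whp" means with probability tending to one. We write $X=O_P(X')$ if $\limsup_N\mathbb P(|X|>KX')\to0$ as $K\to\infty$. Cycles, denoted $\mathcal C$, are simple and directed. Two subgraphs *meet* if they share a node.

*Appendix A: Exact path representation.*—For real $\omega$, put $z=(1+i\omega)^{-1}$ and $G=(\mathbb I-zW)^{-1}$. Define

$$\|f\|^2=\frac1\pi\int_{\mathbb R}\omega^2|z|^2|f(z)|^2\,d\omega.$$

For every stable network and every $n\ge1$,

$$\Phi=\sum_{i<j}\|G_{ij}-G_{ji}\|^2,\qquad \Phi_i\ge\sum_{j\ne i}\|G_{ij}\|^2-1,\qquad \|z^n\|^2=\frac{\alpha_n}2.\tag{11}$$

To prove this, let $E(t)=e^{-Bt}$, so that $S=2\int_0^\infty EE^{\mathsf T}dt$. Then

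$$\Phi_i+1=2\sum_j\int_0^\infty\dot E_{ij}^2\,dt,\qquad N=\operatorname{Tr}B=2\sum_{i,j}\int_0^\infty\dot E_{ij}\dot E_{ji}\,dt.$$

Subtracting gives $\Phi=2\sum_{i<j}\int_0^\infty(\dot E_{ij}-\dot E_{ji})^2dt$. For $i\ne j$ we have $E_{ij}(0)=0$, so the Fourier transform of $\dot E_{ij}$ is $i\omega zG_{ij}$. Plancherel's theorem gives the first two claims. The third is the beta integral $\pi^{-1}\int\omega^2(1+\omega^2)^{-n-1}d\omega=\alpha_n/2$.

Let $q(z)=\det(\mathbb I-zW)$. Expanding the determinant and its cofactors gives Mason's formula [14]:

$$q=\sum_{\mathcal F}(-1)^{\#\mathcal F}z^{|\mathcal F|}w(\mathcal F),\qquad qG_{ij}=\sum_{\gamma:j\to i}z^{|\gamma|}w(\gamma)\,q^\gamma\quad(i\ne j).\tag{12}$$

Here $\mathcal F$ runs over collections of node-disjoint cycles, with $\#\mathcal F$ cycles and $|\mathcal F|$ edges. The polynomial $q^\gamma$ is the same sum restricted to collections that do not meet $\gamma$. In each expansion, distinct monomials have distinct edge sets.

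Let $\mathbb E_\pm$ average over the signs if $s>1$, and act as the identity if $s\le1$. For distinct edge sets $T$ and coefficients $b_T$ depending only on the magnitudes,

$$\mathbb E_\pm\Big|\sum_Tb_Tw(T)\Big|^2\le\Big(\sum_T|b_Tw(T)|^s\Big)^{2/s}.\tag{13}$$

For $s>1$ this follows from orthogonality of the sign monomials and $s\le2$. For $s\le1$ it follows from the triangle inequality.

*Appendix B: Proof of Theorem 1.*—**Step 1: the determinant.** Fix $r>1$ with $r^s\varrho<1$. Put

$$\chi(r)=\sum_{\mathcal C}r^{s|\mathcal C|}|w(\mathcal C)|^s,\qquad\chi=\chi(1).$$

By Eq. (5), $\mathbb E\chi(r)\le C$. By Eq. (13), $\mathbb E_\pm|q(z)|^2\le e^{2\chi(r)/s}$ for $|z|\le r$. Cauchy's formula and Montel's theorem show that $q$ is tight as a random analytic function on $|z|<r$.

The point $z=(1+i\omega)^{-1}$ lies on the boundary of the disc $\mathcal K=\{|z-\frac12|\le\frac12\}$, and stability means that $q$ has no zero in $\mathcal K$. On the event $\max\operatorname{Re}\lambda\le1-\varepsilon$, the function $q$ has no zero in the open set $\{\operatorname{Re}(1/z)>1-\varepsilon\}$, which contains $\mathcal K\setminus\{0\}$. Also $q(0)=1$. By Hurwitz's theorem, these properties pass to locally uniform limits. Compactness therefore gives, on this event,

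$$1/\min_{\mathcal K}|q|=O_P(1).\tag{14}$$

**Step 2: leading paths.** Among the paths joining $i$ and $j$ in either direction, call one with the largest $|w|$ the *leading* path $\gamma_{ij}$, breaking ties by a fixed rule. Let $Z_{ij}$ be the sum of $|w|^s$ over the others. Pairs joined by no path contribute nothing below. Let $\chi_\gamma$ be the sum of $|w(\mathcal C)|^s$ over cycles meeting $\gamma$, and set

$$\Delta=\sum_{i<j}Z_{ij}^{2/s}+\sum_\gamma w(\gamma)^2\chi_\gamma^{2/s}.\tag{15}$$

Define $P_{ij}=z^{|\gamma_{ij}|}w(\gamma_{ij})$ if the leading path runs from $j$ to $i$, and $P_{ij}=0$ otherwise. The cycle collections meeting $\gamma$ have total $|w|^s$ at most $e^\chi\chi_\gamma$. For $|z|\le1$, Eqs. (12) and (13) thus give

$$\mathbb E_\pm|q(G_{ij}-P_{ij})|^2\le|z|^2e^{2\chi/s}\big(Z_{ij}+|w(\gamma_{ij})|^s\chi_{\gamma_{ij}}\big)^{2/s}.$$

Integrating over $\omega$, summing over pairs, and using Markov's inequality and Eq. (14), we obtain

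$$\sum_{i\ne j}\|G_{ij}-P_{ij}\|^2=O_P(\Delta).\tag{16}$$

The sum $\sum_{i<j}\|P_{ij}-P_{ji}\|^2$ is the part of $\Psi$ carried by leading paths. It differs from $\Psi$ by at most $\Delta$. Equation (11) and the triangle inequality now yield

$$\big|\sqrt\Phi-\sqrt\Psi\big|=O_P(\sqrt\Delta).\tag{17}$$

**Step 3: returning to a path is unlikely.** Fix a path $\gamma$, and let $\mathbb E_\gamma$ denote expectation given the magnitudes of its edges. Let $H=H(\gamma)\ge1$ be the largest $|w|$ of a subpath of $\gamma$, counting a single node as a subpath of weight one. A *detour* is a path or cycle that starts and ends on $\gamma$, has no other node on $\gamma$, and is not an edge of $\gamma$.

**Lemma 1.** *Fix $\eta>0$. Uniformly over $\gamma$ with $|\gamma|\le\log^2N$ and $H^s\le N^{1-\eta}$,*

$$\mathbb E_\gamma\chi_\gamma\le N^{-1+o(1)}H^s,\tag{18a}$$

$$\mathbb E_\gamma\sum_{\gamma'\text{ containing a detour}}|w(\gamma')|^s\le N^{-1+o(1)}H^{2s},\tag{18b}$$

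$$\mathbb E_\gamma\sum_{\gamma'\text{ meeting }\gamma}|w(\gamma')|^s\le N^{o(1)}H^s.\tag{18c}$$

*Proof.* A path meeting $\gamma$ has an *entrance*, ending at its first node on $\gamma$, and an *exit*, starting at its last. Either may be a single node. Between them lie $k\ge0$ detours and $k+1$ subpaths of $\gamma$. The subpaths are determined by the other pieces. Those pieces are edge-disjoint and use no edge of $\gamma$, so their expectations factorize.

By Eq. (5), the total mean $|w|^s$ of all entrances is at most $N^{o(1)}$, and likewise for exits. For detours it is at most $C(|\gamma|+1)^2A_N/N=N^{-1+o(1)}$. Paths with $k$ detours therefore contribute at most

$$N^{o(1)}H^s\big(N^{-1+o(1)}H^s\big)^k.$$

A cycle meeting $\gamma$ consists of $k\ge1$ detours and $k$ subpaths, so these cycles contribute at most $(N^{-1+o(1)}H^s)^k$. Summing the geometric series proves all three bounds. ∎

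**Step 4: the size of $\Delta$.** Put $\vartheta=(u-s)/(2s)\in(0,1]$ and $p=s(1+\vartheta)=(u+s)/2\le2$. Let $Z^\gamma$ be the sum of $|w|^s$ over the paths other than $\gamma$ that join its endpoints. Each of them contains a detour. Also, $Z_{ij}\le Z^\gamma$ for every $\gamma$ joining $i$ and $j$. Subadditivity of $x^{p/2}$ gives

$$\Delta^{p/2}\le\sum_{i<j}Z_{ij}^{1+\vartheta}+\sum_\gamma|w(\gamma)|^p\chi_\gamma^{1+\vartheta}\le(1+\chi)\sum_\gamma|w(\gamma)|^s\big(Z^\gamma+|w(\gamma)|^s\chi_\gamma\big)^\vartheta.\tag{19}$$

By Eq. (5), $\mathbb E\sum_{|\gamma|=n}|w(\gamma)|^t\le NA_N\varrho^n$ for $t=s,u$. Taking $t=s$ shows that whp every bracket in the last sum is at most $N^2$, and that paths longer than $\log^2N$ contribute $o_P(1)$. Taking $t=u$ shows that whp all paths have $H^s\le N^{1-\eta}$, with $\eta=(1-s/u)/2$.

It remains to sum over paths satisfying the hypotheses of Lemma 1. By Jensen's inequality and Eqs. (18a) and (18b), this part of the last sum in Eq. (19) has mean at most

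$$N^{-\vartheta+o(1)}\,\mathbb E\sum_\gamma|w(\gamma)|^sH^{u-s}\le N^{-\vartheta+o(1)}\sum_{a,b,d\ge0}\mathbf 1^{\mathsf T}M_s^aM_u^bM_s^d\mathbf 1\le N^{1-\vartheta+o(1)}.$$

In the first inequality we bounded the maximum over subpaths by their sum. Since $(1-\vartheta)/p=1/u-\delta$, we get $\sqrt\Delta\le N^{1/u-\delta+\varepsilon/2}$ whp. Together with Eq. (17), this proves Theorem 1. ∎

*Appendix C: Conditioning on stability.*—Let $\mathcal S$ be the event that, for every cycle $\mathcal C$, all roots of $\lambda^{|\mathcal C|}=w(\mathcal C)$ have real part below one.

**Lemma 2.** *Under (A), the stability event differs from $\mathcal S$ by an event of probability $o(1)$, and $\mathbb P(\mathcal S)\to p_{\rm st}\ge(1-m(s))e^{m(s)}$. Moreover,*

$$\lim_{\varepsilon\to0}\limsup_N\mathbb P(1-\varepsilon<\max\operatorname{Re}\lambda<1)=0.$$

*The same holds after multiplying all weights by $g_N\to1$.*

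*Proof.* In (F), $W$ is nilpotent and there is nothing to prove. In (R), cycles of bounded length are disjoint whp. The numbers of cycles of lengths $k\ge2$ converge jointly to independent Poisson variables with means $c^k/k$ (see Ref. [8]). Hence, jointly with the short cycles, the coefficients of $q$ converge in law to those of

$$q_\infty(z)=\prod_{\mathcal C}\big(1-z^{|\mathcal C|}w(\mathcal C)\big),$$

where the limiting cycles carry independent weights. Take $r>1$ with $r^sm(s)<1$. By the tightness proved in Appendix B, the convergence in law is locally uniform on $|z|<r$.

We next identify the zeros of $q_\infty$. Almost surely $\sum r^{s|\mathcal C|}|w(\mathcal C)|^s<\infty$, and hence $\sum r^{2|\mathcal C|}w(\mathcal C)^2<\infty$. By Eq. (13), $b_k=\sum_{|\mathcal C|=k}w(\mathcal C)$ satisfies $\mathbb E|b_k|^s\le m(s)^k$. Both the series and the product in

$$q_\infty(z)=e^{-\sum_kb_kz^k}\prod_{\mathcal C}\big(1-z^{|\mathcal C|}w(\mathcal C)\big)e^{z^{|\mathcal C|}w(\mathcal C)}$$

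therefore converge absolutely for $|z|<r$. The zeros of $q_\infty$ there are exactly those of its factors. As $\xi$ has a density, almost surely none lies on $\partial\mathcal K$.

Pass to an almost surely convergent coupling. By Hurwitz's theorem, if $q_\infty$ has a zero in $\mathcal K$, then so does $q$ for large $N$. Otherwise $q$ is eventually zero-free on a fixed neighborhood of $\mathcal K$, which gives a spectral gap.

Finally, a cycle violating $\mathcal S$ has $|w(\mathcal C)|\ge1$. The mean number of such cycles of length $k$ is at most $m(s)^k/k$, both for finite $N$ and in the limit. Long cycles can thus be ignored in $\mathcal S$, and $p_{\rm st}\ge\exp(-\sum_{k\ge2}m(s)^k/k)$. A factor $g_N\to1$ does not change $q_\infty$. ∎

Both ensembles satisfy Eq. (5) for exponents in $[s,\kappa)$, with $A_N=1$ or $A_N=L$. Replacing $s$ by $\max(s,\kappa/3)$ preserves (A). Taking $u$ close to $\kappa$ in Appendix B, we find $\delta_0>0$ such that

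$$\sqrt\Delta=O_P(N^{1/\kappa-\delta_0}),\qquad \big|\sqrt\Phi-\sqrt\Psi\big|=O_P(N^{1/\kappa-\delta_0})\quad\text{given stability}.\tag{20}$$

This also holds in the setting of Theorem 4(ii).

*Appendix D: Proof of Theorem 2.*—Put $x_\gamma=|w(\gamma)|N^{-1/\kappa}$ and $Y_N=\sum_\gamma x_\gamma^2$. The mean number of paths of length $n$ is $Nc^n\pi_n$, where $\pi_n=\prod_{k\le n}(1-k/N)$ in (R) and $\pi_n=(1-n/L)_+$ in (F). Thus $\pi_n\le1$, and $\pi_n\to1$ uniformly for $n=O(\log N)$. If $f\ge0$ is a function of the partial sums of the log-magnitudes along a path, Eq. (7) gives

$$\mathbb E\sum_{|\gamma|=n}x_\gamma^\kappa f(\gamma)=\pi_n\,\mathbb Ef(R_0,\dots,R_n).\tag{21}$$

We use two standard facts about a nonlattice random walk with finite drift $\mu>0$ [15]. Its number of visits to a unit interval has a second moment bounded uniformly in the interval, by transience and the strong Markov property. By Blackwell's theorem, its mean number of visits to $[y,y+b]$ tends to $b/\mu$ as $y\to\infty$.

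Summing Eq. (21) over $n$ and over unit intervals of $\log x_\gamma$ gives, for every $\epsilon>0$,

$$\mathbb E\,\#\{\gamma:x_\gamma\ge\epsilon\}\le C\epsilon^{-\kappa},\qquad \mathbb E\sum_{x_\gamma<\epsilon}x_\gamma^2\le C\epsilon^{2-\kappa}.\tag{22}$$

In particular, $Y_N$ is tight.

**Step 1: the shape of a heavy path.** Fix $\epsilon\in(0,1)$. As in the spine method for branching walks [16], define a measure on networks with a marked path by

$$\Pi(\cdot)=\mathbb E\sum_\gamma x_\gamma^\kappa\,\mathbf 1\{\epsilon\le x_\gamma\le1/\epsilon\}\,\mathbf 1\{(W,\gamma)\in\cdot\}.$$

Its total mass is bounded in $N$. Given the marked path $\gamma=(v_0,\dots,v_n)$ and its weights, all other entries have their original law. Write $x=x_\gamma$, let $R_a$ be the partial sums along $\gamma$, and put $R'_a=R_n-R_{n-a}$. By Eq. (21), $R$ and $R'$ have the same distribution under $\Pi$.

Suppose that a property of $(R_0,\dots,R_n)$ forces an event $\mathcal E$ for the infinite walk. By Cauchy–Schwarz and the bound on visits, that property has $\Pi$-mass at most $C_\epsilon\mathbb P(\mathcal E)^{1/2}$. The infinite walk satisfies $R_a/a\to\mu$ and $\sum_ae^{-sR_a}<\infty$ almost surely. Since $R_n=\kappa^{-1}\log N+O(1)$, we conclude that, in $\Pi$-measure:

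- $n/n_*\to1$.
- The sums $\sum_{a\le n}e^{-sR_a}$ and $\sum_{a\le n}e^{-sR'_a}$ are tight. Their tails over $a>K$ vanish as $K\to\infty$, uniformly in $N$.
- Consequently, $H=\max_{a+b\le n}e^{R_n-R_a-R'_b}=O(N^{1/\kappa})$.

**Step 2: removing the Catalan weights.** Paths of length at most $b\log N$ contribute $O(N^{1+2b\log g})$ to $\mathbb E\Psi$. This is $o(a_N)$ for small fixed $b$. Longer paths have $\alpha_{|\gamma|}\le Cn_*^{-3/2}$, so Eq. (22) gives

$$\frac1{a_N}\,\mathbb E\sum_{x_\gamma<\epsilon}\alpha_{|\gamma|}w(\gamma)^2\le C\epsilon^{2-\kappa}+o(1).\tag{23}$$

A path with $x_\gamma>1/\epsilon$ exists with probability at most $C\epsilon^\kappa$. By Step 1, whp all remaining paths have length $(1+o(1))n_*$. Letting $\epsilon\to0$, we obtain

$$\Psi/a_N=Y_N+o_P(1).\tag{24}$$

**Step 3: the network seen from a heavy path.** Under $\Pi$, let $W'$ be the network with the nodes of $\gamma$ removed. Define $Y'$ and $\mathcal S'$ from $W'$, keeping the normalization $N^{-1/\kappa}$.

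Since $s<\kappa$, Lemma 1 applies. By Eq. (18a), $\chi_\gamma\to0$, so $\mathcal S$ and $\mathcal S'$ agree outside a set of mass $o(1)$. By Eq. (18b), the paths $\gamma'$ containing a detour have $\sum x_{\gamma'}^s\to0$, and hence $\sum x_{\gamma'}^2\to0$.

Every other path meeting $\gamma$ has an entrance of length $k$ at some $v_a$, follows $\gamma$ to some $v_{n-b}$, and has an exit of length $l$. For given $a,b,k,l$, the conditional mean of $\sum(x_{\gamma'}/x)^s$ is at most

$$m(s)^{k+l}e^{-s(R_a+R'_b)}.$$

By Step 1, restricting to $a,b,k,l\le K$ makes an error that vanishes in measure as $K\to\infty$. For fixed $K$, the entrances and exits involved are disjoint outside a set of mass $o(1)$. Up to these errors,

$$Y_N=Y'+x^2D_KD'_K,\qquad D_K=\sum_{a\le K}e^{-2R_a}\zeta_a^{(K)}.\tag{25}$$

Here $\zeta_a^{(K)}$ is the sum of $w^2$ over entrances of length at most $K$ at $v_a$, including the trivial one. The variable $D'_K$ is defined in the same way from $R'$ and the exits.

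Three observations determine the joint limit in Eq. (25).

1. Apply Blackwell's theorem to the middle $n-2K$ steps. The first $K$ steps, the last $K$ steps, and $x$ converge to a product measure. The steps have law (7), and $x$ has measure $dx/(\mu x)$ on $[\epsilon,1/\epsilon]$.

2. Given $W'$, the nodes of $\gamma$ attach independently to asymptotically Poisson($c$) numbers of uniformly chosen nodes, taken from the adjacent layer in (F). The empirical law of the depth-$K$ neighborhoods of the eligible nodes converges in probability to the weighted Galton–Watson law, because the neighborhoods of two fixed nodes are whp disjoint trees. In (F) we also use that $\gamma$ stays more than $K$ layers from the boundary outside a set of mass $o(1)$. Thus the entrance and exit sums converge, *conditionally on $W'$*, to independent depth-$K$ truncations of $\zeta$.

3. Put $\Lambda_N(\theta)=\mathbb E[\mathbf 1_{\mathcal S}e^{-\theta Y_N}]$. Then $\mathbb E[\mathbf 1_{\mathcal S'}e^{-\theta Y'}]=\Lambda_N(\theta)+o(1)$, uniformly over $\gamma$ of length $O(\log N)$. Indeed, in the original ensemble the paths meeting a fixed set of $O(\log N)$ nodes have total mean $|w|^s$ at most $C\log N$. For cycles the bound is $C\log N/N$.

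**Step 4: the Laplace transform.** For $\theta>0$,

$$-\Lambda_N'(\theta)=\mathbb E\sum_\gamma x_\gamma^2\mathbf 1_{\mathcal S}e^{-\theta Y_N}=\int x^{2-\kappa}\mathbf 1_{\mathcal S}e^{-\theta Y_N}d\Pi+O(\epsilon^{2-\kappa}+\epsilon^\kappa/\theta).$$

The error bound follows from Eq. (22) and $x_\gamma^2e^{-\theta Y_N}\le1/\theta$. Apply Step 3, then let $K\to\infty$ and $\epsilon\to0$. With $D'$ an independent copy of $D$,

$$-\Lambda_N'(\theta)=\frac{\Lambda_N(\theta)}\mu\int_0^\infty x^{1-\kappa}\,\mathbb Ee^{-\theta x^2DD'}dx+o(1)=\frac{\Gamma(1-\kappa/2)h^2}{2\mu}\,\theta^{\kappa/2-1}\Lambda_N(\theta)+o(1).$$

Since $|\Lambda_N'(\theta)|\le1/\theta$, dominated convergence lets us integrate this equation over any interval $[\theta_0,\theta]$ with $\theta_0>0$. Tightness of $Y_N$ and Lemma 2 give

$$\lim_{\theta_0\to0}\limsup_N|\Lambda_N(\theta_0)-p_{\rm st}|=0.$$

Hence $\Lambda_N(\theta)/p_{\rm st}$ converges to the right side of Eq. (9). Lemma 2 and Eqs. (20) and (24) complete the proof. ∎

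*Appendix E: Proof of Theorem 3.*—Let $\mathcal H=\{\gamma:x_\gamma\ge\epsilon\}$, and let $\Psi_{\mathcal H}$ be its contribution to $\Psi$. By Eq. (23) and $Y>0$, we can choose $\epsilon$ so small that

$$\Psi-\Psi_{\mathcal H}\le\varepsilon\Phi/4$$

with conditional probability at least $1-\varepsilon/4$ for large $N$. By Eq. (22), we can then choose $K$ so that $|\mathcal H|\le K$ with conditional probability at least $1-\varepsilon/4$. By Eq. (20), $\Delta=o_P(a_N)$ and $\Phi-\Psi=o_P(a_N)$.

(i) Let $I$ be the set of terminal nodes of paths in $\mathcal H$. Then $\sum_{i\in I}\sum_{j\ne i}\|P_{ij}\|^2\ge\Psi_{\mathcal H}-\Delta$. Equations (11) and (16) give $\sum_{i\in I}\Phi_i\ge\Psi_{\mathcal H}-o_P(a_N)$. Since every $\Phi_i\ge-1$ and $N=o(a_N)$,

$$\sum_{i\notin I}|\Phi_i|\le\Phi-\sum_{i\in I}\Phi_i+2N\le\Psi-\Psi_{\mathcal H}+o_P(a_N).$$

(ii) Delete the first edge of each path in $\mathcal H$, and mark the quantities of the new network by a hat. The deletion depends only on the magnitudes, so Eq. (13) still applies. By Eq. (15), $\sum_{\gamma\in\mathcal H}\chi_\gamma\to0$ in probability. For $|z|\le1$,

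$$\mathbb E_\pm|q-\hat q|^2\le\Big(e^\chi\sum_{\gamma\in\mathcal H}\chi_\gamma\Big)^{2/s}\to0.$$

Both polynomials are tight on $|z|<r$, so $q-\hat q\to0$ locally uniformly in probability. By Eq. (14), the new network is stable whp when the old one is, and $\hat q$ also satisfies Eq. (14). Thus Eq. (17) applies to it. Deleting edges cannot increase $\Delta$, and no path of $\mathcal H$ survives. Therefore

$$\sqrt{\hat\Phi}\le\sqrt{\Psi-\Psi_{\mathcal H}}+O_P(\sqrt\Delta),$$

which proves the claim. ∎

*Appendix F: Proof of Theorem 4.*—By Eq. (20) it suffices to treat $\Psi$. Conditioning on stability preserves convergence in probability, so we work without it. Let $T_n=\sum_{|\gamma|=n}w(\gamma)^2$, computed before multiplication by $g_N$. Then $\mathbb ET_n=N\pi_nm(2)^n\le N$.

Fix a small $\eta>0$, and call $\gamma$ *tame* if $H(\gamma)^2\le N^{1-\eta}$. A tame path $\gamma'$ satisfies $w(\gamma')^2\le N^{(1-\eta)(1-s/2)}|w(\gamma')|^s$. Edge-disjoint paths give independent terms, so Eq. (18c) bounds the variance of the tame part of $T_n$:

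$$\operatorname{Var}T_n^{\rm tame}\le\mathbb E\sum_{|\gamma|=n,\ \text{tame}}w(\gamma)^2\sum_{\gamma'\text{ tame, meeting }\gamma}w(\gamma')^2\le N^{2-\eta+o(1)},\tag{26}$$

uniformly for $n\le\log^2N$.

(i) For fixed $n$, the non-tame paths contribute $o(N)$ in mean, by dominated convergence. Thus $T_n/N\to g^{2n}$ in $L^1$. Since $\sum\alpha_n=2$ and $\mathbb ET_n\le N$, summing over $n$ gives $\Psi/N\to\phi_*(g)$.

(ii) Now $\Psi=\frac12\sum_n\alpha_ng_N^{2n}T_n$ and $\log N=2\mu n_*$. Equation (21) and the first bound in Eq. (22) hold with $\kappa=2$. The step $X$ has finite exponential moments near zero. We split the sum into three ranges.

*Short paths, $n\le(1-2\eta)n_*$.* By Chernoff's bound, the non-tame part of $T_n/N$ has mean at most

$$\sum_{a<b\le n}\mathbb P\big(R_{b-a}>(1-\eta)\mu n_*\big)\le N^{-\delta_1}$$

for some $\delta_1>0$. With Eq. (26), this gives $\mathbb E|T_n/N-\pi_n|\le N^{-\delta_2}$ for some $\delta_2>0$, uniformly in this range. In both ensembles, $\sum_{n\le n_*}\alpha_n(1-\pi_n)=o(n_*^{-1/2})$. We may therefore replace $T_n/N$ by one, with total error $o_P(n_*^{-1/2})$.

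*Intermediate paths, $|n/n_*-1|<2\eta$.* These contribute $O(\eta\,n_*^{-1/2})$ to the mean of $\Psi/N$.

*Long paths, $n\ge(1+2\eta)n_*$.* By Eq. (22), whp no path has $w(\gamma)^2>N^{1+\eta}$. The remaining paths contribute to $\Psi/N$ a mean of at most

$$\sum_{n\ge n_*}g_N^{2n}\;\mathbb P\Big(R_n\le\frac{1+\eta}{1+2\eta}\,\mu n\Big).$$

The probability decays exponentially in $n$ and $g_N\to1$, so this sum is polynomially small in $N$.

Letting $\eta\to0$ and using $\sum\alpha_n=2$, we obtain

$$\frac\Psi N-1=\frac12\sum_{n\le n_*}\alpha_n(g_N^{2n}-1)-\frac12\sum_{n>n_*}\alpha_n+o_P(n_*^{-1/2}).$$

After multiplication by $\sqrt{n_*}$, the right side converges to

$$\frac1{2\sqrt\pi}\int_0^1(e^{\tau x}-1)x^{-3/2}dx-\frac1{\sqrt\pi}.$$

Integration by parts and the substitution $x=y^2$ give Eq. (10). ∎

---

[1] C. Godrèche and J.-M. Luck, Characterising the nonequilibrium stationary states of Ornstein–Uhlenbeck processes, J. Phys. A **52**, 035002 (2019).

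[2] R. Nartallo-Kaluarachchi *et al.*, Broken detailed balance and entropy production in directed networks, arXiv:2402.19157.

[3] Y. V. Fyodorov, E. Gudowska-Nowak, M. A. Nowak, and W. Tarnowski, Non-orthogonal eigenvectors, fluctuation-dissipation relations and entropy production, arXiv:2310.09018.

[4] T. Chotibut, E. Gudowska-Nowak, and M. A. Nowak, Directed walks shape a universal square-root law of entropy production rate in nonreciprocal systems, arXiv:2608.25030.

[5] R. M. May, Will a large complex system be stable?, Nature **238**, 413 (1972).

[6] I. Neri and F. L. Metz, Linear stability analysis for large dynamical systems on directed random graphs, arXiv:1908.07092.

[7] C. Bordenave, D. Chafaï, and D. García-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, Probab. Theory Relat. Fields **182**, 1163 (2022).

[8] S. Coste, Sparse matrices: convergence of the characteristic polynomial seen from infinity, arXiv:2106.00593.

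[9] W. Hachem and M. Louvaris, On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile, arXiv:2501.03657.

[10] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988); B. Derrida, M. R. Evans, and E. R. Speer, Commun. Math. Phys. **156**, 221 (1993).

[11] H. Kesten, Acta Math. **131**, 207 (1973); C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991).

[12] P. R. Jelenković and M. Olvera-Cravioto, Implicit renewal theory and power tails on trees, Adv. Appl. Probab. **44**, 528 (2012).

[13] H. Kesten, M. V. Kozlov, and F. Spitzer, A limit law for random walk in a random environment, Compositio Math. **30**, 145 (1975).

[14] S. J. Mason, Feedback theory: further properties of signal flow graphs, Proc. IRE **44**, 920 (1956).

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Secs. VI.10 and XI.9.

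[16] R. Lyons, A simple path to Biggins' martingale convergence for branching random walk, in *Classical and Modern Branching Processes* (Springer, 1997), p. 217.
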